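# Short Proofs for Combinatorial Bandits with Ranked Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-stage recommender, an aggregator fills $K$ slots from several lists that experts have already sorted. Chowdhury et al. [2023] model this as a combinatorial bandit and prove a logarithmic regret bound for their Ordered Combinatorial UCB algorithm. We give a short proof of that theorem, with explicit constant 24. Optimism bounds the regret from above by square roots of pull counts, a single exchange bounds it from below by the counts themselves, and Cauchy–Schwarz eliminates the counts. The proof also shows that one term per list suffices in the original bound. As a complement, we give a short analysis of their Ordered SAR algorithm for identifying the best $K$ arms. The only probabilistic result we import is Hoeffding's inequality.

## 1 INTRODUCTION

A news site may obtain one ranking of articles from each of its sections and then have to decide how many front-page slots each section receives. The rankings settle comparisons within a section, while comparisons across sections must be learned from clicks. Chowdhury et al. [2023] study this problem under two objectives: minimizing regret (`Comb-MAB`) and identifying the best $K$ arms on a fixed budget (`K-BAI`).

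The existing regret analyses ask when each arm has been sampled enough to stop contributing. This is delicate because arms are chosen together, so a well-estimated arm may be played for the sake of an uncertain arm below it. We avoid the question altogether. We bound the total regret from both sides in terms of the same pull counts, and never estimate those counts.

### 1.1 OUR CONTRIBUTIONS

**Regret Minimization:** Our main result is a self-contained proof of Theorem 3.2 of Chowdhury et al. [2023], with the same algorithm, gaps and additive term (Theorem 3.1). It uses no sampling thresholds, no clipping and no cascade of events. The resulting leading term is never larger than theirs with $C=24$, and it can be smaller by a factor of order $\log K$.

**K-Best Arm Identification:** The complexity measure in their Theorem 4.1 is a random variable, so that statement needs an interpretation. We prove the bound on every event where the complexity is at most a fixed number, with a smaller prefactor (Theorem 4.1). This part is independent of the regret proof.

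### 1.2 RELATED WORK

The original regret proof refines that of Kveton et al. [2015], which classifies rounds by an infinite cascade of events. The simplest earlier analysis of this type of UCB algorithm that we know is the *reverse amortization* of Wang and Chen [2017]. We compare with both in Section 3.2. Our concentration estimate and per-round optimism inequality are the standard ones used in these works.

Playing a lower bound on regret against an upper bound is the *self-bounding* technique from the analysis of follow-the-regularized-leader algorithms [Wei and Luo, 2018, Zimmert and Seldin, 2021]. The closest instance is the treatment of fixed-size subsets by Zimmert et al. [2019]. Pairing chosen arms with omitted optimal arms is familiar from matroid bandits [Kveton et al., 2014]. Our contribution is to apply these ideas to the realized pull counts of the ordered UCB algorithm, with one weight per list.

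For identification, we use the pigeonhole and order-statistic observations of Bubeck et al. [2013]. We also use the observation of Chowdhury et al. [2023] that the first mistake involves a boundary arm. Applying concentration to several arms jointly is standard for Successive Rejects [Audibert et al., 2010, Khair and Komiyama, 2026].

## 2 PROBLEM SETUP

There are $N$ disjoint lists of $M\ge K$ arms each, and we put $n=MN$. The arm $a_{i,j}$ in position $j$ of list $i$ has rewards in $[0,1]$ with unknown mean $\mu_{i,j}=\mu(a_{i,j})$. The lists are sorted, so $\mu_{i,1}\ge\dots\ge\mu_{i,M}$. An *allocation* is an element of

$$\mathcal Z=\Big\{z\in\{0,\dots,K\}^N:\ \sum_i z_i=K\Big\}.$$

It selects the arms $A(z)=\{a_{i,j}:j\le z_i\}$. For a function $\theta$ on arms, write $\theta(S)=\sum_{e\in S}\theta(e)$. The utility of $z$ is $\mu(A(z))$.

Fix an optimal allocation $z^*$, and set $A^*=A(z^*)$ and $\Delta_z=\mu(A^*)-\mu(A(z))$. We call the arms of $A^*$ *good* and the others *bad*. Since the lists are sorted, the good arms have the $K$ largest means.

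**Regret minimization.** In round $t$ the learner chooses $z_t$ and sees the reward of each arm in $A_t=A(z_t)$. The expected regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{z_t}$.

**K-Best arm identification.** The learner makes at most $T$ single pulls and returns an allocation $z^{\rm out}$. The error probability is $\delta_T=\mathbb P[z^{\rm out}\ne z^*]$.

As usual, each arm carries an infinite i.i.d. sequence of rewards, which successive pulls reveal. Let $\widehat\mu_s(e)$ be the average of the first $s$ terms for arm $e$, whether or not they are all revealed. In the single-pull protocol these sequences are independent across arms. Section 3 does not need that independence.

We use the following form of the inequality of Hoeffding [1963]. If $Y$ is a sum of $r$ independent variables, each confined to an interval of length one, then

$$\mathbb P[Y-\mathbb EY\ge u]\le \exp(-2u^2/r)\qquad(u\ge0).\tag{1}$$

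## 3 COMB-MAB: REGRET MINIMIZATION

### 3.1 ALGORITHM

Ordered Combinatorial UCB spends its first $n$ rounds obtaining one sample of each arm. Like any other round, each of these costs at most $K$. Let $T_t(e)$ be the number of samples of $e$ held after round $t$. In round $t>n$, the algorithm computes

$$U_t(e)=\widehat\mu_{T_{t-1}(e)}(e)+\sqrt{\frac{3\log(t-1)}{2\,T_{t-1}(e)}}$$

and plays any $z_t\in\mathcal Z$ maximizing $U_t(A(z))$.

### 3.2 CUMULATIVE REGRET

The gaps of Chowdhury et al. [2023] are

$$\Delta_{i,j}=\min\{\Delta_z:\ z\in\mathcal Z,\ z\ne z^*,\ z_i=j\}.$$

An empty minimum is $+\infty$, and a bound with a zero denominator is vacuous.

**Theorem 3.1 (Cumulative regret).** *For every horizon $T$, Ordered Combinatorial UCB satisfies*

$$R_T\le \sum_{i:\,z_i^*<K}\frac{24\,(K-z_i^*)\log T}{\Delta_{i,z_i^*+1}}+\Big(\frac{\pi^2}{3}+1\Big)KMN.\tag{2}$$

*In particular,*

$$R_T\le \sum_{(i,j):\,z_i^*<j\le M}\frac{24\,K\log T}{\Delta_{i,j}}+\Big(\frac{\pi^2}{3}+1\Big)KMN.\tag{3}$$

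Inequality (3) is their Theorem 3.2 with $C=24$. It follows from (2) because the terms of (3) with $j=z_i^*+1$ already dominate the sum in (2).

The two bounds can differ by more than a constant. Suppose all means in the first list are $1/2+\varepsilon$ and all others are $1/2$. Then $\Delta_{i,j}=j\varepsilon$ for $i\ge2$ and $1\le j\le K$, and the sum in (3) is $1+\frac12+\dots+\frac1K$ times the sum in (2).

**Comparison with prior work.** All the proofs discussed here start from the optimism inequality (4) below. They differ in what follows it.

- Chowdhury et al. [2023] use the event cascade of Kveton et al. [2015], with its two tuned sequences of constants and its summation over ordered gaps. They add further events to track where each prefix ends.
- Wang and Chen [2017] give each arm a gap-dependent sampling threshold. In each round they transfer the errors of arms above their thresholds to the remaining arms, and then sum a truncated series. Their gaps minimize over $z_i\ge j$ rather than $z_i=j$, so reaching (3) requires a further argument (Remark 3.2).
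- We sum (4) as it stands. The thresholds, transfer and truncation are replaced by one use of Cauchy–Schwarz, and the gaps enter only through allocations one exchange away from $z^*$.

#### 3.2.1 Proof

Let $B=\{a_{i,j}:z_i^*<j\le K\}$, so that $A(z)\setminus A^*\subseteq B$ for every allocation $z$. Give $e=a_{i,j}\in B$ the weight $w_e=\Delta_{i,z_i^*+1}$. We may assume that all weights are positive.

Call a round $t\in(n,T]$ *clean* if

$$|\widehat\mu_s(e)-\mu(e)|\le\sqrt{\frac{3\log(t-1)}{2s}}\qquad\text{for all arms $e$ and all } 1\le s\le t-1.$$

By (1) and a union bound, this fails with probability at most $2n(t-1)^{-2}$. So the initial rounds and the unclean rounds together contribute at most $(1+\pi^2/3)Kn$ to $R_T$.

Let $G$ be the sum of $\Delta_{z_t}$ over clean rounds, and let $c_e$ be the number of clean rounds in which $e$ is played. We bound $G$ on every sample path.

**Upper bound.** In a clean round,

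$$\mu(A^*\setminus A_t)\le U_t(A^*\setminus A_t)\le U_t(A_t\setminus A^*),$$

where the second inequality holds by the choice of $z_t$. Subtracting $\mu(A_t\setminus A^*)$ gives

$$\Delta_{z_t}\le\sum_{e\in A_t\setminus A^*}\big(U_t(e)-\mu(e)\big)\le\sum_{e\in A_t\setminus A^*}\sqrt{\frac{6\log T}{T_{t-1}(e)}}.\tag{4}$$

The counter $T_{t-1}(e)$ is a different positive integer at each clean play of $e$, and $\sum_{s=1}^c s^{-1/2}\le2\sqrt c$. Summing (4) over clean rounds therefore yields

$$G\le\sqrt{24\log T}\,\sum_{e\in B}\sqrt{c_e}.\tag{5}$$

**Lower bound.** The sets $A_t\setminus A^*$ and $A^*\setminus A_t$ have equal size, so pair their elements arbitrarily. Suppose $e=a_{i,j}$ in the first is paired with $a_{k,l}$ in the second. Then $z_i^*<j\le z_{t,i}$ and $z_{t,k}<l\le z_k^*$, so $i\ne k$. Let $z'\in\mathcal Z$ be obtained from $z^*$ by moving one slot from list $k$ to list $i$. As the lists are sorted,

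$$\mu_{k,l}-\mu_{i,j}\ \ge\ \mu_{k,z_k^*}-\mu_{i,z_i^*+1}\ =\ \Delta_{z'}\ \ge\ w_e.$$

Summing over pairs and over clean rounds gives

$$G\ge\sum_{e\in B}w_ec_e.\tag{6}$$

**Eliminating the counts.** By (5), Cauchy–Schwarz and (6),

$$G^2\le24\log T\,\Big(\sum_{e\in B}\frac1{w_e}\Big)\Big(\sum_{e\in B}w_ec_e\Big)\le24\log T\,\Big(\sum_{e\in B}\frac1{w_e}\Big)\,G.$$

Hence $G\le24\log T\sum_{e\in B}1/w_e$. List $i$ contributes $K-z_i^*$ equal terms to this sum, which proves (2). ∎

**Remark 3.2.** For $j>z_i^*$, minimizing over $z_i\ge j$ gives the same gap $\Delta_{i,j}$. Indeed, if $z_i>j$, move a slot from list $i$ to a list $k$ with $z_k<z_k^*$. This replaces a bad arm by a good one, so it cannot increase $\Delta_z$, and it can be repeated until $z_i=j$. Thus the earlier general analyses also lead to (3), up to the constant. Our proof does not use this fact.

## 4 K-BAI: BOUNDING THE ERROR PROBABILITY

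### 4.1 ALGORITHM

Assume $K<n<T$, and put

$$Q=\frac{T-n}{\overline{\log}(n)},\qquad \overline{\log}(n)=\frac12+\sum_{i=2}^n\frac1i.$$

Ordered SAR starts with all arms active and removes one in each phase. We label the phases by the number $\ell=n,n-1,\dots,2$ of active arms. In phase $\ell$, every active arm is sampled until it has $s_\ell=\lceil Q/\ell\rceil$ observations.

Let $x_1\ge\dots\ge x_\ell$ be the empirical means of the active arms, and let $m$ be the number of slots still unfilled. Suppose first that $0<m<\ell$. An arm with empirical mean $x$ has *empirical gap* $x-x_{m+1}$ if $x\ge x_m$, and $x_m-x$ if $x\le x_{m+1}$. The *pivot* is any active arm with the largest empirical gap, so its empirical mean is $x_1$ or $x_\ell$.

- If the pivot has empirical mean $x_1$, the top active arm of its list is accepted.
- Otherwise, the bottom active arm of its list is rejected.

This is the rule in the prose description of Chowdhury et al. [2023]. Their pseudocode instead has the acceptance test $x>x_m$, which we read as a misprint because it never succeeds when $m=1$.

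When $m=0$ or $m=\ell$, the empirical gaps are undefined and the outcome is forced. The remaining arms are then all rejected from the bottom or all accepted from the top, respectively. The same convention settles the last arm. Chang [2024] discusses such edge cases for the original SAR algorithm.

### 4.2 PROBABILITY OF ERROR

Let $\mu_{[r]}$ be the $r$-th largest mean. Set $\Delta_e=\mu(e)-\mu_{[K+1]}$ for good $e$ and $\Delta_e=\mu_{[K]}-\mu(e)$ for bad $e$. Let $\Delta_{[\ell]}$ be the $\ell$-th smallest of these gaps. The boundary set $\Phi$ consists of the arms $a_{i,z_i^*}$ and $a_{i,z_i^*+1}$, whenever they exist. In our labeling, the complexity measure of Chowdhury et al. [2023] is

$$H_\Phi=\max\big\{\ell/\Delta_{[\ell]}^2:\ \text{an arm of $\Phi$ is removed in phase }\ell\big\}.$$

These phases depend on the observed rewards, so $H_\Phi$ is random.

**Theorem 4.1 (Probability of error).** *For every fixed $h>0$, Ordered SAR satisfies*

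$$\mathbb P\big[z^{\rm out}\ne z^*,\ H_\Phi\le h\big]\le\min\Big\{1,\ n^4|\Phi|\exp\Big(-\frac{Q}{2h}\Big)\Big\}\le n|\Phi|^{1/4}\exp\Big(-\frac{Q}{8h}\Big).$$

*In particular, if $H_\Phi\le h$ almost surely, then*

$$\delta_T\le2MN|\Phi|\exp\Big(-\frac{T-MN}{8\,\overline{\log}(MN)\,h}\Big).\tag{7}$$

**Comparison with prior work.** Theorem 4.1 of Chowdhury et al. [2023] is (7) with $h=H_\Phi$, derived by treating the boundary phases as fixed. We recover it whenever $H_\Phi$ is deterministic. When it is not, we make no claim that its realized value can be substituted for $h$. The choice $h=\max_\ell \ell/\Delta_{[\ell]}^2$, the complexity of Bubeck et al. [2013], is always allowed.

#### 4.2.1 Proof

Cut each list $i$ after position $z_i^*$, and read both pieces away from the cut. This gives $|\Phi|$ nonempty *chains*, each starting at a boundary arm. Let $W_\ell$ contain the first arm with gap at least $\Delta_{[\ell]}$ from each chain that has one. The set $W_\ell$ is deterministic, and $|W_\ell|\le|\Phi|$.

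**The first mistake.** A mistake is the acceptance of a bad arm or the rejection of a good one. Any other decision removes the last active arm of a chain. So until the first mistake, the active arms form an initial segment of each chain, and exactly $m$ of them are good. In particular, the first mistake is not a forced decision.

Suppose $z^{\rm out}\ne z^*$, and let $\ell$ be the phase of the first mistake. The arm removed is either bad and topmost among the active arms of its list, or good and bottommost. It therefore starts a chain, and $\ell/\Delta_{[\ell]}^2\le H_\Phi$. Moreover, one of the $\ell$ active arms has gap at least $\Delta_{[\ell]}$, so some $a\in W_\ell$ is active.

**A small witness.** Write $\widehat\mu=\widehat\mu_{s_\ell}$. Call a set of two or four arms *balanced* if half of them are good. Call it *inverted* if, in addition, the $\widehat\mu$-sum of its bad half is at least that of its good half. We claim that $a$ lies in an inverted set.

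Suppose the mistake is an acceptance. The pivot $e$ lies at or below the accepted arm, so it is bad. Also $\widehat\mu(e)=x_1$ and $x_1-x_{m+1}\ge x_m-x_\ell$. If $a$ is good, then $\{a,e\}$ is inverted.

If $a$ is bad, let $g$ be an active good arm of least empirical mean. Either $\{a,g\}$ is inverted, or $\widehat\mu(a)<\widehat\mu(g)$. In the latter case $a\ne e$. Consider the $m+1$ arms consisting of $e$ and the active good arms. Among them $g$ has the least empirical mean; let $g'$ be the next lowest. Then

$$\widehat\mu(g)+\widehat\mu(g')\le x_{m+1}+x_m\le x_1+x_\ell\le\widehat\mu(e)+\widehat\mu(a).$$

Since $\widehat\mu(a)<\widehat\mu(g)$, this forces $g'\ne e$. Hence $g'$ is good and $\{a,e,g,g'\}$ is inverted.

If the mistake is a rejection, the pivot is good, has empirical mean $x_\ell$, and $x_m-x_\ell\ge x_1-x_{m+1}$. Negate the empirical means, exchange good with bad, and replace $m$ by $\ell-m$. This gives the previous case and proves the claim.

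**Union bound.** Fix $\ell$ with $\ell/\Delta_{[\ell]}^2\le h$, an arm $a\in W_\ell$, and a balanced set $S\ni a$. Pair the good arms of $S$ with its bad arms. Every pair has a nonnegative difference of true means, and the pair containing $a$ has difference at least $\Delta_a\ge\Delta_{[\ell]}$. Applying (1) to at most $4s_\ell$ signed rewards gives

$$\mathbb P[S\text{ is inverted}]\le\exp\big(-s_\ell\Delta_{[\ell]}^2/2\big)\le\exp\big(-Q/(2h)\big).$$

There are at most $n\cdot|\Phi|\cdot n^3$ triples $(\ell,a,S)$, which proves the first inequality of the theorem. The second follows from $\min\{1,y\}\le y^{1/4}$. ∎

## 5 CONCLUSIONS AND FUTURE WORK

The regret theorem for ranked categories follows from the two inequalities (5) and (6) on the same pull counts, and it needs only one gap per list. The error of Ordered SAR is controlled by comparisons among at most four arms. We have not addressed lower bounds. In particular, it would be interesting to know whether an algorithm that shares confidence bounds along each list can avoid the factor $K-z_i^*$ in (2).
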